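# The Optimal Approximation Ratio for Robust Submodular Partitioning into Equal-Size Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We partition a ground set into $m$ blocks of equal size so as to maximize the smallest value of a monotone submodular function. Wang et al. (2019) obtained the ratio $\frac{e-1}{(e-1)m+1}$, and later work obtained a small constant. We give a randomized polynomial-time algorithm with ratio $1-(1-1/m)^m-\delta$ for any fixed $\delta>0$, with $m$ and the block size part of the input. In the value oracle model this is optimal for every $m$.

## A Robust Partitioning with a Cardinality Constraint

Let $f$ be a monotone submodular function on $V$, with $f(\emptyset)=0$ and $|V|=mk$. It is given by a value oracle returning rationals of polynomial length. Let OPT be the maximum of $\min_i f(A_i)$ over partitions of $V$ into $m$ blocks $A_i$ of size $k$.

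Wang et al. (2019, Theorem 1) used this problem to build mini-batches and showed that a greedy algorithm has ratio $\frac{e-1}{(e-1)m+1}$. Wang et al. (2021) reached $(1-1/e)^2/3\approx0.133$ with a round-robin algorithm. Without the size constraint, Ben Uziahu and Feige (2023) obtained $10/27$ and Boehmer (2026) obtained $2/5$, while Chekuri et al. (2010) obtained $1-1/e-\delta$ for constant $m$.

Put $\alpha=1-1/e$ and $\alpha_m=1-(1-1/m)^m$, so that $\alpha<\alpha_m\le\alpha+1/m$.

**Theorem 1.** *For every fixed $\delta>0$, a randomized polynomial-time algorithm finds, with high probability, a partition of $V$ into $m$ blocks of size $k$, each of value at least $(\alpha_m-\delta)\,\mathrm{OPT}$.*

The matching hardness is known (Mirrokni et al., 2008; Vondrák, 2013). Apply the construction behind Theorem 1.8 of Vondrák (2013) to $\min(|S|,1)$ on $m$ points. It hides a partition into $m$ equal blocks, each of value at least $1-\delta$. Finding even one $k$-set of value above $\alpha_m+\delta$ then takes exponentially many queries.

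Our algorithm describes a block by a constant-size *core* and a *tail* of small elements. A Ramsey argument recombines the blocks of a linear programming solution, which lets us round all but a small fraction of them. The main difficulty is to obtain the remaining blocks. For this we set aside gadgets, each of which can turn two leftover elements into one more block.

Several tools come from earlier work:

- Cores follow partial enumeration (Sviridenko, 2004).
- The value constraints adapt the extension $f^*$ (Calinescu et al., 2007), separated lazily as in Buchbinder et al. (2025).
- The scaling in Section C follows Feldman et al. (2011).
- The potential in Lemma 5 is that of Filmus and Ward (2014).
- The gadgets follow the absorbing method (Rödl et al., 2006), and Lemma 7 uses a similarity distance like that of Lovász and Szegedy (2007).

## B Linear Programming Formulation with Cores and Tails

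Assume $m,k\ge2$, since the other cases are trivial. Fix an integer $r\ge100$ and put
$$\epsilon=1/r,\qquad\lambda=\epsilon^4,\qquad L=\min(k,1/\lambda),\qquad q=L+r.$$

If $a$ is the $m$-th largest singleton value, then $a\le\mathrm{OPT}\le ka$. So we may assume $a>0$ and guess $\mathrm{OPT}'\in[\mathrm{OPT}/(1+\epsilon),\mathrm{OPT}]$. Replace $f$ by $\min(f/\mathrm{OPT}',1)$. The optimal blocks now all have value 1. It suffices to find $m$ disjoint sets of size at most $k$, since they can be filled up arbitrarily.

We write $f(v|A)=f(A+v)-f(A)$ and $z(U)=\sum_{v\in U}z_v$. The algorithm estimates expectations by sampling. We assume that all estimates have the stated accuracy, which fails with exponentially small probability.

**Definition 1.** For $A,D\subseteq V$ let
$$\phi(A,D)=\min_{U\subseteq D}\big[f(A\cup U)+\lambda|D\setminus U|\big].$$
For $z\in\mathbb R_{\ge0}^V$, let $R(z)$ contain each $v$ independently with probability $1-e^{-z_v}$, and put $H(A,z)=\mathbb E\,\phi(A,R(z))$.

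Fix an order of $V$. Let $\omega_D(v)=\phi(\emptyset,D_{\le v})-\phi(\emptyset,D_{<v})$ and $\omega_z=\mathbb E\,\omega_{R(z)}$. These weight vectors are nonnegative and have total at most 1.

We evaluate $\phi$ by submodular minimization (Grötschel et al., 1988).

**Lemma 1.**

1. *$\phi$ is monotone and submodular on two disjoint copies of $V$, and $\phi(A,\emptyset)=f(A)$. Adding $v$ to $D$ gains at most $\min(\lambda,f(v|A))$.*
2. *$\phi(A,D)\le f(A\cup D)$, with equality if $f(v|A)\le\lambda$ for all $v\in D$.*
3. *$\partial_vH(A,z)=\mathbb E[\phi(A,R(z)+v)-\phi(A,R(z))]$. Hence $H$ is concave in nonnegative directions, and $H(A,az)\ge aH(A,z)$ for $a\in[0,1]$.*
4. *Deleting $U$ from $D$ lowers $\phi(A,D)$ by at most $\omega_D(U)$. Setting $z$ to zero on $U$ lowers $H(A,z)$ by at most $\omega_z(U)\le\lambda z(U)$. Also $\omega_{z+z'}\le\omega_z+\omega_{z'}$.*

*Proof.* For submodularity, take minimizers $U,U'$ for two arguments, and use $U\cup U'$ and $U\cap U'$ for their union and intersection. The rest of 1 and 2 follows directly from the definition and submodularity. For 3, $H$ is affine in $e^{-z_v}$, which gives the formula, and this derivative is nonincreasing in $z$.

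For 4, put the deleted elements back in the fixed order. Each $v$ gains at most $\omega_D(v)$. Submodularity also gives $\omega_{D\cup D'}\le\omega_D+\omega_{D'}$. Now take expectations. □

Call $D$ *$(k',\lambda')$-slim* if $|D|\le k'+\epsilon\max(k',1/\lambda')$. The word *slim* alone means $(k-L,\lambda)$-slim.

**Lemma 2.** *Suppose $\mathbb E|R(z)|\le k'$, and $\min(\lambda,f(v|A))\le\lambda'$ on the support of $z$. Each of the events "$\phi(A,R(z))<H(A,z)-\epsilon$" and "$R(z)$ is not $(k',\lambda')$-slim" has probability at most $\lambda'/\epsilon^2$. A $(k',\lambda')$-slim subset of the support can be trimmed to at most $k'$ elements at a loss of at most $\epsilon$ in $\phi(A,\cdot)$.*

*Proof.* The numbers $\phi(A,D)-\phi(A,D-v)$, for $v\in D$, are at most $\lambda'$ and sum to at most 1. The Efron–Stein inequality therefore gives $\operatorname{Var}\phi(A,R(z))\le\lambda'$. Also $\operatorname{Var}|R(z)|\le k'$. Chebyshev's inequality gives both probability bounds. While $|D|>k'$, removing the cheapest element costs at most $1/\max(k',1/\lambda')$. □

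**Definition 2.** A *core* is a sequence $C=(C(1),\dots,C(L))$ of distinct elements such that
$$f\big(C(\ell)\,|\,\{C(1),C(2)\}\big)\le\tfrac12f(\{C(1),C(2)\})\qquad\text{for }\ell\ge3.$$

The first $L$ greedy elements of each optimal block form a core. We call these the *optimal cores*.

The program may also be given disjoint *special cores* $S_1,\dots,S_s$ of size $\min(k,L')$, for a constant $L'\ge1/\lambda$. It has nonnegative variables $y_C$ and $X_{C,v}$ for each ordinary or special core $C$. Its explicit constraints are
$$
\begin{gathered}
\sum_{C\text{ ordinary}}y_C=m-s,\qquad y_{S_j}=1,\qquad\sum_C\big(y_C\mathbf 1[v\in C]+X_{C,v}\big)\le1,\\
X_{C,v}\le y_C,\qquad X_C(C)=0,\qquad X_C(V)\le(k-|C|)y_C,\\
X_{S_j,v}=0\quad\text{if }f(v|S_j)>1/L'.
\end{gathered}\tag{1}
$$
Its value constraints, one for each $C$ and each $A,D\subseteq V$, are
$$y_C\,\phi(A\cup C,D)+\sum_vX_{C,v}\big[\phi(A,D+v)-\phi(A,D)\big]\ge y_C.\tag{2}$$

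If the special cores are greedy prefixes of $s$ optimal blocks, then the optimal partition satisfies (1) and (2). Indeed, after $j$ greedy steps in an optimal block $O$, all remaining gains are at most $1/j$. So $\phi(C,O\setminus C)=1$, and (2) follows by monotonicity and submodularity.

**Definition 3.** A *solution* is a point satisfying (1). We view it as a measure giving mass $y_C$ to the *column* $(C,x)$, where $x=X_C/y_C$ and $y_C>0$. Let $B=B(\epsilon)$ be a constant, chosen after all the others. A list of solutions is *consistent* if
$$H(A\cup C,z)+x\cdot\nabla H(A,z)\ge1-\epsilon\tag{3}$$
holds for every column $(C,x)$ in the list, every $A$ with $|A|\le B$, and every sum $z$ of at most $B$ vectors $x'/a$. Here $x'$ comes from a column in the list and $a\in\{1,\dots,B\}$.

**Lemma 3.** *Consider a polynomial-time procedure with a constant number of rounds. Each round makes a guess from a polynomial list, and then requests a solution obeying some extra equations $y(Z)=\text{integer}$, with $Z$ a set of cores. Suppose that:*

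- *after right guesses, the next list contains a right guess, for which the request is feasible together with (2);*
- *with right guesses and consistent answers, a final randomized step finds blocks of the required size and value with probability at least $1/2$.*

*Then such blocks can be found in randomized polynomial time.*

*Proof.* The left side of (3) is the mean of the left side of (2), divided by $y_C$, over $D=R(z)$. This variable is nonnegative. So if (3) fails, a random $D$ violates (2) with probability at least $\epsilon$. There are polynomially many instances of (3). Sampling therefore either finds a violated constraint (2) for one of the solutions, or confirms consistency with exponentially small error.

Simulate the rounds recursively. In each round, try every guess and run the ellipsoid method on the requested system together with (2). When it queries a point satisfying the explicit constraints and the extra equations, test consistency with the earlier answers, and recurse if the test passes. A violated constraint for the current point, found now or deeper in the recursion, is given to the current ellipsoid. One for an earlier point is passed back to the earlier round. If the ellipsoid reports infeasibility, or the recursion fails without such a constraint, move to the next guess. The final step is repeated polynomially often and its output is checked.

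By backward induction on the round, a call whose earlier guesses are right returns either the blocks or a violated constraint for an earlier point. Indeed, for the right guess the system is feasible, so the ellipsoid cannot have all its queries cut off. The first call therefore returns the blocks. Each call makes polynomially many subcalls, and the depth is constant. □

From now on we assume right guesses and consistent solutions.

**Lemma 4.** *For a column $(C,x)$ and an integer $0\le j\le2r$, we have $H(C,jx/r)\ge1-e^{-j/r}-2\epsilon$. For an ordinary column and $3\le\ell\le L$, we have $H(C-C(\ell),x)\ge\alpha-2\epsilon$.*

*Proof.* Let $A\subseteq C$, $a=f(C)-f(A)$ and $u_j=H(A,jx/r)$. Submodularity gives $H(C,z)\le H(A,z)+a$. By concavity and (3),
$$r(u_j-u_{j-1})\ge1-\epsilon-a-u_j.$$
Solving this recurrence, and using $|(1+1/r)^{-j}-e^{-j/r}|\le\epsilon$, gives
$$u_j\ge(1-e^{-j/r})(1-a)+e^{-j/r}f(A)-2\epsilon.$$
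For the first claim take $A=C$. For the second take $A=C-C(\ell)$ and $j=r$. Then $a\le f(A)/2$ by Definition 2, and $1/e\ge\alpha/2$. □

## C Proof of Theorem 1 for a Bounded Number of Blocks

**Theorem 2.** *If $m$ is bounded by a constant, we can find in randomized polynomial time $m$ disjoint sets of size at most $k$ and value at least $\alpha_m-5\epsilon$.*

*Proof.* Take $L'=m/\lambda$ and guess the special cores of all $m$ optimal blocks. Request a solution, with columns $(S_i,x_i)$. Put
$$k'=k-|S_1|,\qquad t=-m\ln(1-1/m)<2,\qquad z_i=\lfloor rt\rfloor x_i/r.$$
For each $v$, concavity gives
$$\sum_i(1-e^{-z_{i,v}})\le m(1-e^{-t/m})=1.$$
So we can assign the elements independently, giving $v$ to block $i$ with probability $1-e^{-z_{i,v}}$.

The vector $z_i$ has total at most $tk'$, and it is supported on the $mk'$ elements outside the special cores. Concavity again gives
$$\mathbb E|R(z_i)|\le mk'(1-e^{-t/m})=k'.$$
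By Lemma 4, $H(S_i,z_i)\ge\alpha_m-3\epsilon$. Apply Lemma 2 with $\lambda'=1/L'$. With probability at least $1-2\epsilon^2$, all blocks have value at least $\alpha_m-5\epsilon$ after trimming. □

## D Proof of Theorem 1 for Many Blocks

Call a set *good* if it has size at most $k$ and value at least $\alpha-13\epsilon$.

**Theorem 3.** *There is a constant $m_0(\epsilon)\ge r$ such that, for $m>m_0$, we can find $m$ disjoint good sets in randomized polynomial time.*

*Proof.* We first give the definitions and lemmas, and assemble the blocks in Section D.6. Columns are ordinary unless stated otherwise.

### D.1 Recombining Columns

**Definition 4.** There are $q$ *slots*: the core slots $1,\dots,L$ and $r$ tail slots. Given a sequence of columns $(C_i,x_i)$, an *$N$-tuple* chooses disjoint index sets $J_1,\dots,J_q$ and puts one *piece* in each slot.

- For a core slot, $J_\ell=\{i\}$ and the piece is the element $C_i(\ell)$.
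- For a tail slot, $|J_\ell|=N$ and the piece is the vector $\sum_{i\in J_\ell}x_i/(rN)$.

The value of a list of pieces is $\mathrm{val}=H(A,z)$, where $A$ is its set of elements and $z$ is the sum of its vectors. A tuple *follows* an order $\pi$ of the slots if $J_\ell$ lies entirely before $J_{\ell'}$ whenever $\ell$ precedes $\ell'$ in $\pi$.

The function val is monotone and submodular in the pieces, since it is the expected value of $\phi$ on a union of independent random sets.

**Lemma 5.** *For all $N,n$ there is a number $\mathrm{Ram}(N,n)$, depending also on $\epsilon$, with the following property. Every sequence of $\mathrm{Ram}(N,n)$ columns has a subsequence of length $n$ in which, for each slot $\ell^*$, there is an order $\pi$ ending with $\ell^*$ such that all $N$-tuples following $\pi$ have value at least $\alpha-3\epsilon$.*

*Proof.* For a tuple $W$, let $W_t$ keep each piece independently with probability $t$. Put
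$$h(t)=\mathbb E\,\mathrm{val}(W_t),\qquad\Phi(W)=\int_0^1e^{t-1}\frac{h(t)}t\,dt\in[0,q].$$

Take a set $I$ of $N$ unused indices and let $\bar x$ be the average of their vectors. Define fresh pieces $o_\ell=\bar x/r$ for tail slots and $o_\ell=C_i(\ell)$ for core slots, with $i$ uniform in $I$.

Let $W'$ be a sublist of $W$, with value $H(A,z)$, and let $a=\mathrm{val}(\bar x/r\,|\,W')$. Concavity and (3) give
$$ra\ge\bar x\cdot\nabla H(A,z+\bar x/r)\ge1-\epsilon-\mathrm{val}(W')-a-\sum_{\ell\le L}\mathbb E\,\mathrm{val}(o_\ell|W').$$
Move the gains to the left and multiply by $r/(r+1)$. This yields
$$\sum_{\ell\le q}\mathbb E\,\mathrm{val}(o_\ell|W')\ge1-2\epsilon-\mathrm{val}(W').$$

Let $W^\ell$ be $W$ with its piece $w_\ell$ replaced by $o_\ell$. Then
$$\Phi(W^\ell)-\Phi(W)=\int_0^1e^{t-1}\,\mathbb E\big[\mathrm{val}(o_\ell|W_t-w_\ell)-\mathrm{val}(w_\ell|W_t-w_\ell)\big]dt.$$
The subtracted terms sum over $\ell$ to $h'(t)$. By submodularity,
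$$\sum_\ell\mathbb E[\Phi(W^\ell)-\Phi(W)]\ge\int_0^1e^{t-1}(1-2\epsilon-h-h')\,dt\ge\alpha-2\epsilon-\mathrm{val}(W).\tag{4}$$

A set of $L+rN$ indices and an order determine one tuple. Color each such set by the values of val and $\Phi$ for all orders, rounded down to multiples of $\xi=\epsilon/(q+1)$. The number of colors is bounded. Ramsey's theorem gives a monochromatic subsequence of length $\max(n,(q+1)N)$. Take consecutive windows $I_1,\dots,I_{q+1}$ of $N$ indices in it.

Choose $\pi$ uniformly among the orders ending with $\ell^*$. Form a tuple $W$ following $\pi$ that uses $I_1,\dots,I_{q-1}$ for the first $q-1$ slots and $I_{q+1}$ for $\ell^*$. Take the fresh pieces from $I_q$.

Replacing the piece in slot $\ell^*$ leaves the order unchanged. Replacing any other piece moves its slot to the second-to-last place. If that slot is chosen uniformly, the new order is again uniform among those ending with $\ell^*$. So the left side of (4), averaged over $\pi$, is at most $q\xi$.

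Hence some $\pi$ has $\mathrm{val}(W)\ge\alpha-2\epsilon-q\xi$. Every tuple of the subsequence that follows this $\pi$ has value within $\xi$ of $\mathrm{val}(W)$. □

### D.2 Levels and Types

Let $T=\mathrm{Ram}(1,8q+3)$ and $p=T^{-4q-1}/8$. In Section D.3 we fix integer thresholds $b_1\ge\dots\ge b_T=r$, and we set $m_0=b_1$. A quantity is *basic* if it is bounded in terms of $\epsilon$ alone, regardless of these thresholds.

Let $Z_0$ be the set of all cores. For $t=1,2,\dots$ do the following.

1. Guess the number $o_t$ of optimal cores in $Z_{t-1}$. Request a solution $P_t$, without special cores, such that $P_t(Z_{i-1})=o_i$ for all $i\le t$.
2. Put $M_t=\max_{j\le t}P_j(Z_{t-1})$. Stop if $M_t\le b_t$.
3. Restrict a maximizing $P_j$ to $Z_{t-1}$ and normalize it to a distribution $\nu_t$. Put $\bar\nu_t=(\nu_1+\dots+\nu_t)/t$.
4. Let $Z_t$ consist of the cores of $Z_{t-1}$ that are not absorbable at level $t$, as defined next.

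**Definition 5.** A *completion* at level $t$ draws columns $(C_\ell,x_\ell)$, $3\le\ell\le q$, independently from $\bar\nu_t$. It sets
$$A=\{C_\ell(\ell):3\le\ell\le L\},\qquad D=R\Big(\sum_{\ell>L}x_\ell/r\Big).$$
It *fits* a pair of elements $(a,a')$ if $D$ is slim and $\phi(A+a+a',D)\ge\alpha-4\epsilon$. Let $F(a,a')\ge0$ underestimate the probability of this by at most $p/4$. Put
$$K(C,C')=F(C(1),C'(2))\,F(C'(1),C(2)).$$
A core $C$ is *absorbable at level $t$* if $\mathbb E\,K(C,C^1)K(C^1,C^2)\ge p$ for independent $C^1,C^2\sim\bar\nu_t$.

**Lemma 6.** *The process stops at some $t\le T$.*

*Proof.* Otherwise draw one column from each of $\nu_1,\dots,\nu_T$, independently. Lemma 5 with $N=1$ gives a subsequence of length $8q+3$. Let $C^1,C^2,C$ be its cores in places $4q+1$, $8q+2$ and $8q+3$. Consider the four pairs
$$(C(1),C^1(2)),\quad(C^1(1),C(2)),\quad(C^2(1),C^1(2)),\quad(C^1(1),C^2(2)).$$
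Each extends to a tuple of value at least $\alpha-3\epsilon$: use an order ending with slot 1 or slot 2, whichever is not taken from $C^1$. There are $4q$ indices before $C^1$ and $4q$ between $C^1$ and $C^2$, so the four extensions can use disjoint indices. By Lemma 2, if their sets $D$ are drawn independently, all four fit with probability at least $1/2$.

Now fix the index $t$ of $C$ in the original sequence. The construction uses at most $4q$ distinct earlier indices. Sum the probability of four fits over all choices of these indices. The sum is at most $T^{4q}$ times the probability obtained from independent draws from $\bar\nu_{t-1}$. That probability is at most $2p$, because $C\in Z_{t-1}$ and the four estimates err by at most $p$ in total.

Summing over $t$ gives $1/2\le2pT^{4q+1}=1/4$, a contradiction. □

Suppose the process stops at $t=\tau+1$. Since $M_1=m>b_1$, we have $\tau\ge1$. The requested equations imply
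$$M_1\ge\dots\ge M_{\tau+1},\qquad P_j(Z_{t-1})\le M_t\quad\text{for all }j,t.\tag{5}$$
The cores in $Z_{t-1}\setminus Z_t$ have *level* $t$.

**Definition 6.** A *gadget* at level $t$ consists of three *hub* columns from $\bar\nu_t$, with cores $C^1,C^2,C^3$, and four completions, all independent. It *absorbs* $(a,a')$ if its completions fit, respectively,
$$(a,C^1(2)),\quad(C^1(1),C^2(2)),\quad(C^2(1),C^3(2)),\quad(C^3(1),a').$$

**Lemma 7.** *In polynomial time, the cores of level $t$ can be split into a basic number of types with the following property. If $C,C'$ have the same type, a gadget at level $t$ absorbs $(C(1),C'(2))$ with probability at least $p^2/2$.*

*Proof.* Work in $L^2(\bar\nu_t)$, and let $h_C=\mathbb E_{C^1}K(C,C^1)K(C^1,\cdot)$. A core of level $t$ has $\|h_C\|\ge p$.

The symmetric kernel $K$ has squared eigenvalues summing to at most 1. So at most $64/p^2$ of them exceed $p/8$ in absolute value. Each $h_C$ is the image under $K$ of a function of norm at most 1. Hence all $h_C$ lie within $p/8$ of the unit ball of one subspace of dimension at most $64/p^2$.

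A maximal $p/2$-separated family of the $h_C$ therefore has basic size. Choose one greedily and assign each core to a nearest member. Cores of one type satisfy $\|h_C-h_{C'}\|\le p$, and so
$$\frac{p^2}2\le\langle h_C,h_{C'}\rangle=\mathbb E\,K(C,C^1)K(C^1,C^2)K(C^2,C^3)K(C^3,C').$$
The right side is at most the probability of absorption. □

We call such a pair $(C(1),C'(2))$ a *pair of level $t$*.

### D.3 Integer Targets

Put $b=b_{\tau+1}$. The number $s$ of optimal cores in $Z_\tau$ is at most $b$. Let
$$L'=(b+K_1)/\lambda,\qquad\theta=\frac1{b(L'+1)}\le\epsilon,$$
where $K_1$ is a basic integer specified below. Guess the special cores $S_1,\dots,S_s$ of these $s$ blocks, and let $S$ be their union. Request a solution $P_0$ with these special cores and with $P_0(Z_{t-1})=o_t-s$ for all $t\le\tau+1$. Let $(S_j,x_j)$ be its special columns.

On ordinary columns define
$$\mu=(1-\theta)P_0+\frac\theta\tau\sum_{j=1}^\tau P_j.$$
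Let
$$u_v=\sum_{(C,x)}\mu(C,x)\mathbf 1[v\in C],\qquad d_v=\sum_{(C,x)}\mu(C,x)x_v+(1-\theta)\sum_jx_{j,v}.$$
By (1) and (5), we have $u_v+d_v\le1$, $d(S)\le\theta|S|\le1$ and $\mu(Z_{t-1})\le M_t$.

**Definition 7.** The *kind* of an element $v\notin S$ records the types containing a core with $C(1)=v$, and the types containing a core with $C(2)=v$. We identify a kind $\kappa$ with its set of elements. A core outside $Z_\tau$ that avoids $S$ has a *class*, which records its type and the kinds of $C(1),\dots,C(L)$.

The numbers of kinds and classes are basic. For a class of level $t$, any two elements of its first and second kinds form a pair of level $t$. The columns without a class have mass at most $\theta(b+|S|)\le1$. So the class masses $\mu(c)$ sum to within 1 of $m-s$.

Let $a_{\kappa c}$ count the positions among $1,2$ that have kind $\kappa$ in class $c$. Let $a'_{\kappa c}$ count those among $3,\dots,L$. Summing $u_v+d_v\le1$ over $\kappa$ gives
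$$\sum_c(a_{\kappa c}+a'_{\kappa c})\mu(c)+d(\kappa)\le|\kappa|.\tag{6}$$

**Lemma 8.** *For a basic $\Delta$, we can find integers $n_c\ge0$ with*
$$\sum_cn_c=m-s,\qquad\sum_ca_{\kappa c}n_c\le|\kappa|\ \text{ for all }\kappa,\qquad2\sum_c|n_c-\mu(c)|\le\Delta.$$

*Proof.* We use the sensitivity theorem of Cook et al. (1986) with zero objective. Let $\mathbf A$ be an integer matrix with $n$ columns and subdeterminants at most $\delta_0$ in absolute value. If $\mathbf Az\le\mathbf b''$ has an integer solution, then every integer solution of $\mathbf Az\le\mathbf b'$ is within $n\delta_0(\|\mathbf b'-\mathbf b''\|_\infty+2)$ of one, in the maximum norm.

The optimal cores of the non-special blocks give an integer solution of the first two conditions. The vector $(\lfloor\mu(c)\rfloor)_c$ solves the same system with $m-s$ changed by a basic amount. The matrix has basic size and entries. So the required vector exists, and enumeration finds it. □

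Let $n_K$ be a basic bound on the number of kinds, and put
$$K_0=\lceil4\Delta/\epsilon+1600n_K/\epsilon^2\rceil,\qquad K_1=1+n_KK_0.$$
Neither depends on $L'$. Let $Y$ be the union of $S$ and all kinds with $d(\kappa)\le K_0$. Then $d(Y)\le K_1$. No tail will use $Y$.

**Order of the constants.** From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide constants depending only on $\epsilon$ and $b$. We choose, in this order:

1. a small $\eta>0$, and $\gamma=\eta^2$;
2. a large integer $N$;
3. an integer $Q\ge\mathrm{Ram}(N,\lceil q/\gamma\rceil N^2)/\gamma$;
4. a large threshold $b_\tau\ge b$.

Each choice depends only on $\epsilon$, $b$ and the earlier choices. This defines $b_{T-1},\dots,b_1$ recursively. We then take $B$ large enough for all uses of (3), whatever $\tau$ is. Put $M=M_\tau$. Since $M>b_\tau$, we may treat $M$ as large compared with $1/\eta$, $N$ and $Q$.

Call a column *light* if it has a class, $x(S)\le d(S)/\sqrt M$, and $x(\kappa)\le d(\kappa)/\sqrt M$ for all kinds $\kappa$. A class is *large* if its light columns have mass at least $\sqrt M$. Light columns of large classes are *regular*. By Markov's inequality, the irregular columns have total mass $O(\sqrt M)$. A regular column has $x(Y)\le1$.

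### D.4 Sampling the Gadgets

Draw $\lceil\eta M_t\rceil$ independent gadgets at each level $t$. A column that supplies an element $C(\ell)$ to a completion is a *donor*. Give each hub the set $A=C$, and each donor the set $A=C-C(\ell)$.

Give each hub and donor a tail $D=R(x)$, conditioned on being slim and on $\phi(A,D)\ge\alpha-3\epsilon$. By Lemmas 2 and 4 this event has probability at least $1/2$, so $\Pr[v\in D]\le2x_v$.

The *parts* of a gadget $g$ are its hubs and donors, each with its whole core and its tail, and the four tails $D$ of its completions. The parts are independent. Let $\Gamma_g$ be the set of all their elements.

Let $\sigma(C,x)$ be the expected number of times that $(C,x)$ is drawn as a hub or donor. Since $\bar\nu_t\le O(1/M_t)\mu$, we have $\sigma\le O(\eta)\mu$, and the expected number of gadget tails containing $v$ is $O(\eta)d_v$. Put
$$\sigma_v=\sum_{(C,x)}\sigma(C,x)\mathbf 1[v\in C],\qquad\beta_v=\sigma_v+\epsilon d_v\le2\epsilon.$$
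Then
$$\sum_g\Pr[v\in\Gamma_g]\le\min(\beta_v,O(\eta)).\tag{7}$$

For a large class $c$, restrict $\mu-\sigma$ to its regular columns. Let $m_c\ge\sqrt M/2$ be the total mass and $\hat\mu_c$ the normalized distribution. For other classes put $m_c=0$.

**Definition 8.** A *probe* is a nonnegative vector $\psi$ of total at most 1, of one of the following $L+1$ sorts.

- For $\ell\le L$: the vector $\mathbf 1_{C(\ell)}/(2(1-\beta_{C(\ell)}))$, built from one column.
- The vector $\omega_z$, where $z$ is the average of the vectors $x$ of $rN$ columns.

For each sort and each large class $c$, let $\bar\psi$ be the mean probe under independent draws from $\hat\mu_c$.

A set $U$ *spoils* a part with tail $D$ if it meets the part's core or $\omega_D(U)>\epsilon/2$. We *reject* a gadget in any of these cases:

1. It draws an irregular column, or one of its tails meets $Y$.
2. One of its parts is spoiled by the union of its other parts.
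3. Some mean probe has estimated weight above $\frac32M^{-1/2}$ on $\Gamma_g$. The mean probes are estimated in advance with $\ell_1$ error at most $\frac12M^{-1/2}$.

The expected number of rejected gadgets is $O(\sqrt M)$. For case 1, use the bounds on the irregular mass and on $d(Y)$. For case 2, a part at level $t$ contains any given element with probability $O(1/M_t)$. By independence and Markov's inequality, this case has probability $O(1/M_t)$ per gadget. For case 3, (7) gives $\sum_g\mathbb E\,\bar\psi(\Gamma_g)\le1$.

Reset $\Gamma_g=\emptyset$ for rejected gadgets and put $\Gamma=\bigcup_g\Gamma_g$. The sets $\Gamma_g$ remain independent, (7) still holds, and now
$$\sum_g\mathbb E\,\bar\psi(\Gamma_g)^2\le2M^{-1/2}.\tag{8}$$

*Retain* an unrejected gadget $g$ if $\bigcup_{g'\ne g}\Gamma_{g'}$ spoils none of its parts. Conditional on $g$, this fails with probability $O(\eta)$. From each tail of a retained gadget, delete the elements that occur in any other part of an unrejected gadget. Each tail loses at most $\epsilon$ in value, and all retained parts become disjoint.

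After trimming, every retained hub and donor gives a good block. Suppose a retained gadget absorbs a pair of distinct unused elements. Then its three hub blocks can be replaced by the four good blocks of Definition 6, while its donor blocks stay intact. **The gadget thus gains one block from two elements.**

### D.5 Sampling the Main Blocks

Put $w=(1-2\epsilon)/N$. For each large class $c$, draw $\lfloor(1-\gamma)m_c/(wQ)\rfloor$ *chunks*, each a sequence of $Q$ samples from $\hat\mu_c$. The samples are independent of each other and of the gadgets.

**Loads.** A sample $(C,x)$ puts *core load* $w\mathbf 1[v\in C]/(1-\beta_v)$ and *tail load* $(1-\epsilon)wx_v$ on $v$. The $j$-th special column puts the tail load vector $z^{\rm sp}_j=(1-\gamma)(1-\epsilon)(1-\theta)x_j$ on $V$.

The expected tail load on $v$ is at most $(1-\gamma)(1-\epsilon)d_v$. The expected total load is at most $1-\gamma$, because
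$$u_v-\sigma_v+(1-\epsilon)d_v\le1-\beta_v.$$
Let $U$ be the set of elements with total load above 1 or tail load above $1-\epsilon$. Each sample contributes at most $2w$ to an element. So Chernoff's bound gives, even conditional on any one sample,
$$\Pr[v\in U]\le e^{-\Omega(\gamma^2N)}.\tag{9}$$

**Boxes.** From each chunk, repeatedly remove a subsequence of length $\lceil q/\gamma\rceil N^2$, together with an order $\pi$ such that all its $N$-tuples following $\pi$ have value at least $\alpha-5\epsilon$. By Lemma 5, exhaustive search with values estimated to within $\epsilon$ succeeds until fewer than $\gamma Q$ samples remain.

Cut each subsequence into consecutive intervals of length $N^2$. Every run of $q$ consecutive intervals is a *box*, and its intervals are assigned to the slots in the order $\pi$. Each interval serves each slot in at most one box. A chunk gives between $(1-2\gamma)Q/N^2$ and $Q/N^2$ boxes.

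The *candidates* of core slot $\ell$ in a box are the $N^2$ elements $C(\ell)$ from its interval. Split the interval of each tail slot into $N$ windows of length $N$. The box has $N$ *trials*. Trial $i$ has the vector $z_i$, the average of $x$ over the $rN$ samples in the $i$-th windows. For any set $A$ with one candidate from each core slot,
$$H(A,z_i)\ge\alpha-5\epsilon.\tag{10}$$

**Assignment.** For a trial, obtain $z'$ from $(1-3\epsilon)z_i$ by setting it to zero on $\Gamma\cup U\cup Y$ and on all cores of its chunk. For a special column, obtain $z'$ from $z^{\rm sp}_j$ by setting it to zero on $\Gamma\cup U\cup Y$. Each $v\notin\Gamma\cup U$ independently chooses at most one destination:

- a core slot of a box, with probability $w/(1-\beta_v)$ for each occurrence of $v$ as a candidate there;
- a trial or special column, with probability $1-e^{-z'_v}$.

These probabilities are bounded by the corresponding loads, since $(1-3\epsilon)/N\le(1-\epsilon)w$. So they sum to at most 1. Each trial and each special column receives a tail distributed as $R(z')$.

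Let $n_0=\lfloor(1-\gamma)wN^2\rfloor\le(1-2\epsilon)N$. If every core slot of a box receives at least $n_0$ elements, form $n_0$ disjoint sets $A$ with one element from each slot, by a fixed rule. A trial's tail $D$ *serves* $A$ if it is slim and $\phi(A,D)\ge\alpha-12\epsilon$. Take a maximum matching between the sets $A$ and the tails serving them, and trim. This gives good blocks, which we call *main blocks*. We refer to $A$ as the core of its main block. Its elements have the kinds prescribed by the class.

**Lemma 9.** *The number $B_c$ of main blocks of class $c$ satisfies $B_c\le m_c$ and $\mathbb EB_c\ge(1-O(\gamma))m_c$.*

*Proof.* The number of boxes of class $c$, multiplied by $n_0$, lies between $(1-O(\gamma))m_c$ and $m_c$. It remains to bound the expected loss.

Call a chunk *clean* if the following three conditions hold.

1. Its cores are disjoint.
2. Its vectors $x$ have total mass at most 1 on the union of its cores.
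3. Any two probes $\psi,\psi'$ of the same sort, built from disjoint sets of its samples, satisfy $\sum_g\mathbb E\,\psi(\Gamma_g)\psi'(\Gamma_g)\le1/N$. The expectation is over the gadgets.

Under $\hat\mu_c$, both $\Pr[v\in C]$ and $\mathbb Ex_v$ are at most $2M^{-1/2}$. By independence and (8), the sum in condition 3 has mean at most $2M^{-1/2}$ for each pair of probes. The number of pairs is bounded independently of $M$. So for large $M$, Markov's inequality and a union bound show that a chunk is clean with probability at least $1-\gamma$.

Call a sample *damaged* if its core meets $U$ or $\omega_{x/(rN)}(U)>\epsilon/(rN)$. By (9), this has probability $O(N)e^{-\Omega(\gamma^2N)}\le\gamma/(qN^2)$. A sample belongs to at most $q$ boxes. So the expected fraction of boxes containing a damaged sample is $O(\gamma)$.

Now fix all samples, and consider a box in a clean chunk with no damaged sample. Let $\psi_1,\dots,\psi_n$, with $n\ge N$, be probes of one sort built from disjoint samples of this chunk. Put
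$$\Lambda=\frac1n\sum_g\sum_i\psi_i(\Gamma_g).$$
Independence of the gadgets, (7) and condition 3 give
$$\operatorname{Var}\Lambda\le\frac1{n^2}\sum_{i,j}\sum_g\mathbb E\,\psi_i(\Gamma_g)\psi_j(\Gamma_g)\le\frac2N.\tag{11}$$

First apply this to the candidates $v_1,\dots,v_{N^2}$ of a core slot. Given the gadgets, the expected number of elements that the slot receives is at least
$$w\sum_i\frac1{1-\beta_{v_i}}-2wN^2\Lambda.$$
By (7), this quantity has mean at least $wN^2$. Apply Chebyshev's inequality to it using (11), and then to the independent choices of the candidates. The slot receives at least $n_0$ elements with probability $1-O(1/(\gamma^2N))$.

Next apply (11) to the $N$ probes $\omega_{z_i}$. Here $\mathbb E\Lambda=O(\eta)$, so $\Lambda\le\epsilon^2/2$ with probability $1-O(1/N)$. In that case all but $\epsilon N/2$ trials have $\omega_{z_i}(\Gamma)\le\epsilon$.

For these trials, $\omega_{z_i}(U)\le\epsilon$ because no sample is damaged. The weight of $Y$ and of the chunk's cores is at most $2\lambda\le\epsilon$. By (10) and Lemma 1,
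$$H(A,z')\ge(1-3\epsilon)(\alpha-8\epsilon)\ge\alpha-11\epsilon$$
for every possible $A$.

Fix the gadgets and the choices of the box's candidates. These choices do not affect the box's tails, since its vectors $z'$ vanish on the candidates. Fix one of the sets $A$. By Lemma 2, each of the above trials has too little value with probability at most $\epsilon^2$, and is not slim with probability at most $\epsilon^2$.

The indicators of independent ball-to-bin assignments are negatively associated (Dubhashi and Ranjan, 1998). In particular, two events that are both decreasing, or both increasing, in the tails of different trials have nonpositive covariance. So each of the two failure counts has variance at most $N$. With probability $1-O(1/N)$, both are at most $\epsilon N/2$, and then at least $(1-2\epsilon)N\ge n_0$ tails serve $A$.

All sets $A$ served by at least $n_0$ tails can be matched greedily. For large $N$, the box therefore yields at least $(1-\gamma)n_0$ blocks in expectation. □

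### D.6 Completing the Partition

Let $G_c$ be the number of retained hubs and donors of class $c$, and put
$$k_c=\min\big(G_c+B_c,\ \lfloor(\mu(c)-\Delta)^+\rfloor\big).$$
A *tail element* is one that lies in a tail of a trial, a special column or an unrejected gadget. Let $V_t$ contain the first $\lceil M_t^2\rceil$ elements of each kind, or the whole kind if it is smaller.

**Lemma 10.** *With probability at least $1/2$, all of the following hold.*

1. *Each special core with its tail gives a good block after trimming.*
2. *Each kind $\kappa$ has at most $(d(\kappa)-\Delta)^+$ tail elements.*
3. *$G_c\le k_c$ for all $c$, and $\sum_{c\text{ of level }t}(n_c-k_c)\le\eta^{3/2}M_t$ for all $t$.*
4. *For all $t$, each kind not contained in $V_t$ has at least $\epsilon M_t^2/4$ elements in $V_t\setminus\Gamma$ that are not tail elements.*
5. *For all $t$, each pair of level $t$ with both elements in $V_t$ is absorbed by at least $p^2\eta M_t/8$ retained gadgets of level $t$.*

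*Proof.* We write $o(1)$ for terms that tend to zero as $M$ grows.

*Property 1.* Lemmas 1 and 4 give $H(S_j,z^{\rm sp}_j)\ge\alpha-5\epsilon$. By (7) and (9), deleting $\Gamma\cup U$ costs at most $\epsilon$ for every $j$, except with probability $O(\eta)$. Deleting $Y$ costs at most $d(Y)/L'\le\epsilon$. Lemma 2 with $\lambda'=1/L'$ then fails for some $j$ with probability at most $2b/(L'\epsilon^2)\le2\epsilon^2$.

*Property 2.* Kinds inside $Y$ have no tail elements, so let $d(\kappa)>K_0$. The tail load on $\kappa$ has mean at most $(1-\epsilon)d(\kappa)$. Each sample is regular and contributes at most $d(\kappa)/\sqrt M$, so the variance is at most $d(\kappa)^2/\sqrt M$. With probability $1-o(1)$, the load is at most $(1-3\epsilon/4)d(\kappa)$.

Given this, the assignment puts more than $(1-\epsilon/2)d(\kappa)$ elements of $\kappa$ in tails with probability at most $16/(\epsilon^2d(\kappa))\le1/(100n_K)$. The gadget tails contain more than $\epsilon d(\kappa)/4$ elements of $\kappa$ with probability $O(\eta)$. Finally, $\epsilon d(\kappa)/4\ge\Delta$.

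*Property 3.* If $c$ is not large then $G_c=0$. Otherwise $\mu(c)\ge\sqrt M$, and $G_c\le\mu(c)/2$ except with probability $O(\eta)$. This gives $G_c\le k_c$.

Let $c$ have level $t$, so that $\mu(c)\le M_t$. The number of hubs and donors drawn in $c$ has mean $\sigma(c)$ and variance at most $\sigma(c)$. The expected number not retained is $O(\eta)\sigma(c)+O(\sqrt M)$. Also $\mu(c)\le\sigma(c)+m_c+O(\sqrt M)$. With Lemma 9,
$$\mathbb E(\mu(c)-G_c-B_c)^+=O(\eta^2M_t+\sqrt{M_t}).$$
Since
$$0\le n_c-k_c\le(\mu(c)-G_c-B_c)^++2\Delta+1,$$
Markov's inequality bounds the failure probability by $O(\sqrt\eta)+o(1)$.

*Property 4.* Given the samples and gadgets, the elements are assigned to tails independently, each with probability at most $1-\epsilon$. So with probability $1-o(1)$, at least $\epsilon M_t^2/2$ of the kind's elements in $V_t$ are not so assigned. By (7), $|\Gamma\cap V_t|\le\epsilon M_t^2/4$ except with probability $O(\eta)$.

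*Property 5.* By Lemma 7 and Chernoff's bound, a fixed pair is absorbed by fewer than $p^2\eta M_t/4$ drawn gadgets with probability $e^{-\Omega(\eta M_t)}$. There are $O(M_t^4)$ pairs in $V_t$. The expected number of gadgets of level $t$ that are not retained is $O(\eta^2M_t+\sqrt M)$. Their number exceeds $p^2\eta M_t/8$ with probability $O(\eta)+o(1)$.

The total failure probability is at most $2\epsilon^2+1/100+O(\sqrt\eta)+o(1)<1/2$. □

We now assemble the blocks, assuming the five properties. Discard surplus main blocks so that class $c$ has exactly $k_c$ blocks, counting hubs and donors. We claim that every kind satisfies
$$\sum_ca_{\kappa c}n_c+\sum_ca'_{\kappa c}k_c+\#\{\text{tail elements in }\kappa\}\le|\kappa|.\tag{12}$$
If the last two terms vanish, this is Lemma 8. Otherwise, compare with (6). Each of the last two terms is at most its counterpart, and one of them is smaller by at least $\Delta$. The first term exceeds its counterpart by at most $\Delta$. This proves (12), which stays true if any $k_c$ decreases.

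Process the levels in the order $t=\tau,\dots,1$. At level $t$, first discard each main block of level $t$ that meets a previously chosen pair, and update the numbers $k_c$. Then, for each class $c$ of level $t$, choose $n_c-k_c$ pairs of elements of its first and second kinds. Choose the elements one at a time from $V_t$, avoiding:

- all tail elements and all cores of retained gadgets;
- the cores of surviving main blocks of levels at least $t$;
- all elements already chosen.

This is always possible. If the required kind is contained in $V_t$, then (12) leaves an element available. Otherwise property 4 supplies $\epsilon M_t^2/4$ elements, and the last two restrictions exclude only $O(M_t)$ of them. At the end, the chosen pairs are disjoint from each other and from all surviving blocks and gadgets.

Let $\rho_t$ be the number of pairs chosen at level $t$. A pair causes at most two main blocks to be discarded. By property 3,
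$$\rho_t\le\eta^{3/2}M_t+2\sum_{t'>t}\rho_{t'}.$$
The numbers $M_t$ are nonincreasing, so $\rho_t\le3^T\eta^{3/2}M_t\le p^2\eta M_t/8$ for small $\eta$. By property 5, we can greedily give every chosen pair its own absorbing gadget. Each pair adds one good block, so the total is
$$s+\sum_ck_c+\sum_c(n_c-k_c)=m.$$
Every step takes polynomial time for fixed $\epsilon$, and Lemma 3 completes the proof of Theorem 3. □

Theorem 1 follows by using Theorem 2 for $m\le m_0$ and Theorem 3 for $m>m_0$. In the second case $\alpha_m\le\alpha+\epsilon$. Undoing the normalization gives a ratio of at least $(\alpha_m-14\epsilon)/(1+\epsilon)\ge\alpha_m-15\epsilon$, and we take $\epsilon\le\delta/15$. □

## E Discussion about Efficiency and Other Constraints

The exponent of the running time depends on $\delta$ through iterated Ramsey numbers. Theorem 1 therefore determines the approximability of the problem, but it does not give a practical replacement for greedy partitioning.

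The equation $|V|=mk$ is needed only for the scaling in Section C. Using $z_i=x_i$ there gives the ratio $1-1/e-\delta$ for choosing $m$ disjoint sets of size at most $k$ from any ground set, after padding with elements of zero value. Padding also reduces partitioning without a size constraint to Theorem 1. We make no claim for general matroid constraints.
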